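# SHARP LIMITS TO THE LOCAL ACCELERATION OF GAUSS-NEWTON BY VARIABLE PROJECTION ON LARGE DATA SETS WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable regression with $m$ linear and $p$ nonlinear parameters can be fitted by the full Gauss-Newton algorithm or by variable projection, the latter with or without Kaufman's modification. Osborne showed that, for a fixed model, the local convergence multipliers of all three iterations tend to zero as the number $n$ of observations grows. This paper determines how far apart they can be. The model is assumed correct, with independent normal errors of fixed variance, signal energy and information proportional to $n$, and uniform control of two derivatives of the projection. If $p(m+p)=O(n^{2\theta})$, where $1/2\le\theta<1$, then with probability tending to one variable projection multiplies the asymptotic number of digits gained per iteration by at most $1/(1-\theta)+o(1)$. The bound is attained for every $\theta$. In particular, when $p$ is fixed, eliminating any number of linear parameters can at best halve the asymptotic iteration count. A model with three parameters achieves this factor of two, and quadratic models exceed it when $m$ and $p$ grow like $n^\theta$ with $\theta>1/2$.

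**Key words.** separable least squares, variable projection, Kaufman's modification, rate of convergence, lower bounds, large data sets, log-concave distributions

**AMS subject classifications.** 62J02, 65K10, 60E15

## 1. Introduction

The usual reason for eliminating the linear parameters of a least squares problem is that fewer iterations are then needed [8]. Near a solution with nonzero residual the saving can be measured. Each of the standard iterations has a *multiplier*, the spectral radius of its derivative at the solution, and the asymptotic number of steps per digit is inversely proportional to the logarithm of the multiplier. The question considered here is how large the saving can be when the residual is caused by measurement error.

The data are
$$y=\bar\mu+\varepsilon\in\mathbb R^n,\qquad \bar\mu=\Phi(\bar\beta)\bar\alpha,\qquad \varepsilon\sim N(0,I_n).$$
Any other fixed variance reduces to this one by scaling. The $n\times m$ matrix $\Phi(\beta)$ is twice continuously differentiable and has rank $m$ on the ball $D=\{\beta\in\mathbb R^p:|\beta-\bar\beta|\le d\}$. Euclidean norms are written $|\cdot|$, spectral norms $\|\cdot\|$, and directional derivatives $P'[t]$, $P''[t,t]$. Put
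$$T=\Phi\Phi^+,\qquad P=I-T,\qquad F(\beta)=\tfrac12|P(\beta)y|^2 .$$
Three full-step iterations are compared at the minimizer $\hat\beta$ of $F$ on $D$.

1. *The Gauss-Newton algorithm* applied to $y-\Phi(\beta)\alpha$ in the variables $(\alpha,\beta)$. Its multiplier is $\rho_G$.
2. *The RGN algorithm* of Golub and Pereyra [7], which is Gauss-Newton applied to $P(\beta)y$. Its multiplier is $\rho_R$.
3. *Kaufman's algorithm* [9], which omits one of the two terms in the Jacobian of $P(\beta)y$. Its multiplier is $\rho_K$.

When $0<\rho_G<1$, the *gain* of a method with multiplier $\rho$ is $\log\rho/\log\rho_G$.

Ruhe and Wedin [15] analysed these multipliers for given data and found the rates comparable. Osborne [11] showed that all three tend to zero almost surely for a fixed model. He also argued that the RGN and Gauss-Newton rates should be similar, both on the scale $n^{-1/2}$ [11, Remark 3.7], and remarked on the difficulty of predicting which method will do better. Chen et al. [4] give upper bounds for the errors of the three iterations, and suggest that the advantage of elimination is most evident when there are many linear parameters. The effect of elimination on local conditioning is studied in [10]. A limit on the gain requires a lower bound for $\rho_K$ and $\rho_R$ in terms of $\rho_G$, and we know of no earlier bound of this kind for random data.

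The model, including $m$ and $p$, may change with $n$. We assume that there are constants $A\ge1$, $\lambda>0$, $d>0$ and $\theta\in[1/2,1)$, independent of $n$, such that for all unit vectors $t$ and all $\beta,\beta'\in D$:

- **(A1)** $|\bar\mu|^2\le An$ and $|P'(\bar\beta)[t]\bar\mu|^2\ge\lambda n$;
- **(A2)** $\|P'(\beta)[t]\|\le A$ and $\|P''(\beta)[t,t]\|\le A$;
- **(A3)** $\|P''(\beta)[t,t]-P''(\beta')[t,t]\|\le\lambda/(16A)$;
- **(A4)** $p(m+p)\le An^{2\theta}$.

REMARK 1.1. The setting of [11] is covered with $\theta=1/2$. There $m$ and $p$ are fixed, the columns of $\Phi$ are samples of fixed smooth functions, and the normalized information matrix has a positive definite limit. Hence $n^{-1/2}\Phi$ and its first two derivatives are bounded and equicontinuous, and its least singular value is bounded below near $\bar\beta$. This gives (A1)–(A3) for small $d$. For bounded $p$, condition (A4) holds with $\theta=1/2$ however large $m$ is.

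The main result, Theorem 3.3, shows under (A1)–(A4) that for each $\delta>0$, with probability tending to one,
$$\rho_G^{\,1/(1-\theta)+\delta}\le\rho_K,\ \rho_R\le\rho_G<1. \tag{1.1}$$
The left inequality is the new part. The theorem also compares $\rho_K$ with $\rho_R$, and shows that they have the same order in probability when $\theta=1/2$.

Section 2 expresses the multipliers in terms of two matrices which are linear in the residual. Section 3 proves the lower bound by conditioning on the fitted parameters and using the log-concavity of the resulting distribution of the residual. Section 4 shows that the exponents are best possible for every $\theta$, and Section 5 discusses the consequences. A routine consistency proof is placed in the Appendix.

We write $U_n=O_P(V_n)$ if $\limsup_n\Pr(|U_n|>kV_n)\to0$ as $k\to\infty$, and $U_n\asymp_PV_n$ if this holds in both directions. Constants implied by $\lesssim$ do not depend on $n$, $m$ or $p$.

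## 2. The three convergence multipliers

Put $u=Ty=\Phi\alpha$ and $r=Py$. The Jacobian of $Py$ is $K+L$, where [7]
$$Kt=P'[t]u=-P\Phi'[t]\alpha,\qquad Lt=P'[t]r=-(\Phi^+)^T\Phi'[t]^Tr. \tag{2.1}$$
Thus $K^TL=0$ and $\nabla F=K^Tr$. Kaufman's algorithm replaces the Hessian $H$ of $F$ by $K^TK$, and the RGN algorithm replaces it by $K^TK+L^TL$.

Suppose that $K$ has rank $p$, and let the columns of $U$ be an orthonormal basis for the range of $\Phi$. Define the symmetric matrix $\tilde B$ by $t^T\tilde Bt=-r^TP''[t,t]u$, and set
$$Z=(K^TK)^{-1/2},\quad B=Z\tilde BZ,\quad C=U^TLZ,\quad S=\begin{bmatrix}0&C\\ C^T&B\end{bmatrix}.$$
The next lemma is in substance the deterministic comparison of Ruhe and Wedin [15]. It is proved here in the form needed later.

LEMMA 2.1. *At a stationary point of $F$ where $K$ has rank $p$, we have $ZHZ=I-B-C^TC$ and*
$$\rho_G=\|S\|,\qquad \rho_K=\|B+C^TC\|,$$
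$$\rho_R=\|(I+C^TC)^{-1/2}(B+2C^TC)(I+C^TC)^{-1/2}\|.$$
*Hence $\|C\|\le\rho_G\le\|B\|+\|C\|$. If $\rho_G\le1$, then $\rho_K,\rho_R\le\rho_G$.*

*Proof.* Differentiating $P^2=P$ twice gives $P''P+2P'P'+PP''=P''$. Therefore $u^TP''[t,t]u=2|Kt|^2$ and $r^TP''[t,t]r=-2|Lt|^2$. Since $t^THt=\frac12y^TP''[t,t]y$,
$$H=K^TK-L^TL-\tilde B.$$
The derivatives of the two reduced iterations are $I-(K^TK)^{-1}H$ and $I-(K^TK+L^TL)^{-1}H$. This gives $\rho_K$ and $\rho_R$.

Let $J$ be the Jacobian of $\mu(\alpha,\beta)=\Phi(\beta)\alpha$. Its range is the orthogonal sum of the ranges of $\Phi$ and $K$. The Gauss-Newton iteration has derivative $(J^TJ)^{-1}\sum_ir_i\nabla^2\mu_i$. As $J^Tr=0$, its eigenvalues are those of the quadratic form $r^T\ddot\mu(0)$ relative to $|\dot\mu(0)|^2$, computed on curves $\mu(s)$ in the model through $u$. Take
$$\mu(s)=T(\beta+sZw)(u-sUv).$$
Then $\dot\mu(0)=-Uv-KZw$ has squared length $|v|^2+|w|^2$, and $r^T\ddot\mu(0)=w^TBw+2v^TCw$. So the eigenvalues are those of $S$.

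Finally, let $0<\rho_G\le1$, the case $\rho_G=0$ being trivial. We have $B\succeq-\rho_GI$, and a Schur complement of $\rho_GI-S$ gives $B+\rho_G^{-1}C^TC\preceq\rho_GI$. The last assertion follows from $1\le2-\rho_G\le\rho_G^{-1}$. □

The formulae allow $\rho_K$ to vanish while $\rho_G$ does not, namely when $B=-C^TC\ne0$. What has to be decided is how closely random data can approach such a cancellation. We first locate the fit.

LEMMA 2.2. *Assume (A1)–(A4). With probability tending to one, $\hat\beta$ is interior to $D$, it is the only stationary point of $F$ in $D$, and at $\hat\beta$*
$$H\succeq\tfrac12\lambda nI,\qquad K^TK\succeq\tfrac12\lambda nI,\qquad |u|^2\le3An,\qquad |r|^2\le2n.$$
*Also $|\hat\beta-\bar\beta|=O_P(\sqrt{p/n})$ and $|u-T(\hat\beta)\bar\mu|=O_P(\sqrt{m+p})$.*

The proof is in the Appendix. The exceptional event plays no further part.

## 3. Lower bounds for large data sets

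For fixed $(\alpha,\beta)$, the matrix $B$ is odd in $r$ and $C^TC$ is even. They cannot therefore cancel at both $r$ and $-r$. Reflection of the residual is familiar from Bock's work on Gauss-Newton stability [1]. However, residuals in nonlinear regression are biased [6], and the bias can be large in high dimensions. The first lemma bounds the cancellation that a given bias permits.

We use three published results. Throughout, $g$ is a standard normal vector.

1. *Caffarelli's theorem* [2], [5, Theorem 1]. If $e^{-V}$ and $e^{-W}$ are smooth probability densities with $\nabla^2V\preceq c_1I$ and $\nabla^2W\succeq c_2I\succ0$, then the optimal transport map from the first to the second is $\sqrt{c_1/c_2}$-Lipschitz. This map is the gradient of a convex function, and its inverse is the optimal map in the other direction.
2. *The Maurey–Pisier inequality* [13]. If $\xi$ is a Lipschitz map with $\mathcal E\xi(g)=0$, $N$ is a seminorm, and $g'$ is an independent copy of $g$, then $\mathcal EN(\xi(g))\le\frac\pi2\mathcal EN(\nabla\xi(g)g')$.
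3. *The Carbery–Wright inequality* [3, Theorem 8]. If $r$ has a log-concave density and $Q$ is a polynomial of degree at most two with values in a normed space, with $M=(\mathcal E\|Q(r)\|^2)^{1/2}>0$, then $\Pr(\|Q(r)\|\le sM)\le c\sqrt s$ for all $s>0$. The constant $c$ is absolute.

LEMMA 3.1. *Let $r$ have a smooth density proportional to $e^{-\psi}$ on a Euclidean space of dimension at most $n$, with $I\preceq\nabla^2\psi\preceq\frac54I$ and mean $a$. Then $\mathcal E|r|^4\lesssim(n+|a|^2)^2$, and for every seminorm $N$,*
$$\mathcal EN(r-a)\le\tfrac54\mathcal EN(g). \tag{3.1}$$
*Let $B(r)$ and $C(r)$ be linear matrix functions with $p$ columns and norms at most $\kappa|r|$, with $B$ symmetric. For $\gamma\in\{1,2\}$ put $Q=B+\gamma C^TC$ and $M=(\mathcal E\|Q\|^2)^{1/2}$. Then, with an absolute constant,*
$$\mathcal E\big(\|B\|+\|C\|^2\big)\lesssim M+|a|\min(M,\kappa)+|a|^2\min(M,\kappa^2). \tag{3.2}$$

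*Proof.* Caffarelli's theorem, used in both directions, gives a representation $r=\Lambda(g)$ with $\frac2{\sqrt5}I\preceq\nabla\Lambda\preceq I$ almost everywhere. Thus $|r-a|\le|g|+\mathcal E|g|$, which bounds the fourth moment. Also $r-a=g+\xi(g)$, where $\xi$ has mean zero and is $\frac18$-Lipschitz.

A matrix of norm at most one is a convex combination of orthogonal matrices, so applying it to $g$ does not increase $\mathcal EN(g)$. The Maurey–Pisier inequality therefore gives $\mathcal EN(\xi)\le\frac14\mathcal EN(g)$, and (3.1) follows.

Now take $N(w)=\|B(w)\|$ and $N_+(w)=\max\{\lambda_{\max}(B(w)),0\}$. As $N(w)\le N_+(w)+N_+(-w)$ and $g$ is symmetric,
$$\mathcal EN_+(r-a)\ge\mathcal EN_+(g)-\mathcal EN(\xi)\ge\tfrac14\mathcal EN(g).$$
Since $B\preceq Q$, we also have $N_+(r-a)\le\|Q(r)\|+\|B(a)\|$. Together with (3.1) and $\gamma C^TC=Q-B$, these give
$$\mathcal E\|B\|\le5M+6\|B(a)\|,\qquad \mathcal E\|C\|^2\le M+\mathcal E\|B\|. \tag{3.3}$$

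It remains to estimate $B(a)$ when $a\ne0$. Let subscripts denote derivatives in the direction $e=a/|a|$. The density has Gaussian tails, so integration by parts gives
$$\mathcal E\psi_e^2=\mathcal E\psi_{ee}\le\tfrac54,\qquad \mathcal E\psi_e^4=3\mathcal E(\psi_e^2\psi_{ee})\le5,$$
and also
$$2\gamma C(e)^TC(e)=\mathcal EQ_{ee}=\mathcal E\{Q(\psi_e^2-\psi_{ee})\},$$
$$B(a)+2\gamma C(a)^TC(a)=|a|\,\mathcal EQ_e=|a|\,\mathcal E\{Q\psi_e\}.$$
By the Cauchy–Schwarz inequality, the first identity gives $\|C(e)\|^2\le2M$. The second then gives
$$\|B(a)\|\le2|a|M+4|a|^2\min(2M,\kappa^2).$$
Insert this bound in (3.3) when $M\le\kappa$, and insert $\|B(a)\|\le\kappa|a|$ otherwise. □

Next we show that the residual at the fit is controlled by distributions of this type. For $x=(\alpha,\beta)$ put $u=\Phi(\beta)\alpha$, define $K$ by (2.1), and let $\mathcal V_x$ be the orthogonal complement of the ranges of $\Phi$ and $K$. Each $r\in\mathcal V_x$ makes $\beta$ stationary for the data $u+r$.

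Given a constant $\tau$, let $X$ be the set of $x$ for which
$$|\beta-\bar\beta|\le\tau\sqrt{p/n},\quad |u-T(\beta)\bar\mu|\le\tau\sqrt{m+p},\quad |u|^2\le3An,\quad K^TK\succeq\tfrac12\lambda nI.$$
For $x\in X$, the matrices $B$, $C$ and $S$ are linear functions on $\mathcal V_x$. By (A2),
$$\|S(r)\|\le\kappa|r|,\qquad \kappa=c_0n^{-1/2},\qquad \operatorname{rank}S(r)\le2p, \tag{3.4}$$
where $c_0$ depends only on $A$ and $\lambda$. Write $(\hat x,\hat r)$ for the fitted parameters and residual, and put
$$R=\sqrt{p(m+p)/n}.$$

LEMMA 3.2. *Assume (A1)–(A4) and let $\delta>0$. There are constants $\tau$ and $c_1$ such that, for all large $n$, each $\mathcal V_x$ with $x\in X$ carries a probability measure $\nu_x$ with the following properties. It satisfies the density hypothesis of Lemma 3.1, its mean has length at most $c_1R$, and for every Borel set $E$,*
$$\Pr\{(\hat x,\hat r)\in E\}\le3\delta+c_1\sup_{x\in X}\nu_x\{r:(x,r)\in E\}. \tag{3.5}$$

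*Proof.* The Hessian $H_x(r)=Z^{-1}(I-B-C^TC)Z^{-1}$ is a concave matrix function of $r$. Hence
$$G_x(r)=\max\Big\{\frac{|r|^2}n-2,\ \ 2-\frac{4\lambda_{\min}(H_x(r))}{\lambda n}\Big\}$$
is convex. Let $\Omega_s=\{(x,r):x\in X,\ r\in\mathcal V_x,\ G_x(r)\le s\}$. By Lemma 2.2, $\tau$ can be chosen so that $(\hat x,\hat r)\in\Omega_0$ with probability at least $1-\delta$ for large $n$.

*The joint density.* On $\Omega_1$ we have $|u+r|^2\le6An$ and $H_x(r)\succeq\frac14\lambda nI$. By (A3), the Hessian for the data $y=u+r$ varies over $D$ by at most $\frac3{16}\lambda n$. So $F$ is strictly convex and $(x,r)$ is the fit to $y$. In particular, the map $(x,r)\mapsto y$ is injective on $\Omega_1$.

On the same set, $\|C\|\lesssim1$ and $\|K\|^2\lesssim n$, so $I-B-C^TC=ZH_xZ$ is uniformly positive definite. The quadratic form of $I-S$ is
$$|v-Cw|^2+w^T(I-B-C^TC)w.$$
It follows that there is $c_2>0$, depending only on $A$ and $\lambda$, with
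$$S\preceq(1-c_2)I\quad\text{on }\Omega_1. \tag{3.6}$$

Give $r$ coordinates in a local orthonormal frame of $\mathcal V_x$. Differentiating $J^Tr=0$ shows that $J^T\partial y/\partial x=J^TJ-\sum_ir_i\nabla^2\mu_i$. The map $(x,r)\mapsto y$ therefore has Jacobian determinant $\det(J^TJ)^{1/2}\det(I-S)$. This is the volume element of Weyl's tube formula [16]; for the use of such coordinates in regression see [12]. Since $r^Tu=0$, the density of $(\hat x,\hat r)$ on $\Omega_1$ is a function of $x$ multiplied by
$$\exp(-\tfrac12|r|^2+r^T\bar\mu)\det(I-S(r)). \tag{3.7}$$

Choose a smooth concave $f:\mathbb R\to\mathbb R$ with bounded $f'$ and $f''$, such that $f(s)=\log(1-s)$ for $s\le1-c_2$. Let $\nu_x$ have density proportional to $e^{-\psi_x}$ on the whole of $\mathcal V_x$, where
$$\psi_x(r)=\tfrac12|r|^2-r^T\bar\mu-\operatorname{trace}f(S(r)).$$
By (3.6) and (3.7), given $(\hat x,\hat r)\in\Omega_1$ and $\hat x=x$, the residual has the law $\nu_x$ conditioned on $G_x\le1$.

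*The Hessian and the mean.* Let $e\in\mathcal V_x$ be a unit vector. The derivative of $\operatorname{trace}f(S(r))$ along $e$ is $\operatorname{trace}\{f'(S(r))S(e)\}$. By (3.4) this is $O(p\kappa)=O(R)$.

In an eigenbasis of $S(r)$, the second derivative is the sum of the squared entries of $S(e)$, weighted by divided differences of $f'$. It is therefore nonpositive and $O(p\kappa^2)$. Since $p=o(n)$ by (A4), we obtain $I\preceq\nabla^2\psi_x\preceq\frac54I$ for large $n$.

Put $t=\beta-\bar\beta$. Taylor expansion about $\beta$ gives
$$0=P(\bar\beta)\bar\mu=P\bar\mu-P'[t]\bar\mu+O(|t|^2\sqrt n).$$
Now $Pe=e$, $PP'P=0$, and $e^TP'[t]u=e^TKt=0$. Consequently
$$e^T\bar\mu=e^TP'[t](T\bar\mu-u)+O(|t|^2\sqrt n)=O(R).$$
Thus $|\nabla\psi_x(r)-r|\lesssim R$ throughout $\mathcal V_x$. As $\nabla\psi_x$ has mean zero under $\nu_x$, the mean of $\nu_x$ is $O(R)$.

*Removal of the conditioning.* Put $\pi_x(s)=\nu_x\{G_x\le s\}$. This is a log-concave function of $s$, because marginals of log-concave functions are log-concave [14]. By (A2), $G_x(r)\lesssim1+|r|^2/n$. Since $R\lesssim\sqrt n$, the moment bound in Lemma 3.1 gives a constant $s_0\ge1$ with $\pi_x(s_0)\ge\frac12$ for all $x\in X$.

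Call $x$ good if $\pi_x(0)\ge\frac12\pi_x(1)$. For good $x$, log-concavity gives $\pi_x(s_0)\le2^{s_0-1}\pi_x(1)$, so $\pi_x(1)\ge2^{-s_0}$. The conditional law of the residual is then at most $2^{s_0}\nu_x$.

The probability that $(\hat x,\hat r)\in\Omega_1$ and $\hat x$ is not good is at most twice the probability of $\Omega_1\setminus\Omega_0$, and hence at most $2\delta$. The complement of $\Omega_1$ has probability at most $\delta$. This proves (3.5). □

THEOREM 3.3. *Assume (A1)–(A4), and let $\rho$ be either $\rho_K$ or $\rho_R$. Then*
$$\max\{\rho_G^2,\rho_K,\rho_R\}=O_P(\rho^{\,2-2\theta}),\qquad \rho_G=O_P\big(\sqrt{(m+p)/n}\big). \tag{3.8}$$
*For each $\delta>0$, the inequalities (1.1) hold with probability tending to one.*

*Proof.* By (3.5), a bound in probability which holds under $\nu_x$, uniformly on $X$ for each $\tau$, also holds at the fit. So we may calculate under $\nu_x$.

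For unit vectors $v$ and $w$, the variable $v^TC(g)w$ is centred normal with variance at most $\kappa^2$, and the same holds for $B$. Taking maxima over $\frac14$-nets of the unit spheres gives $\mathcal E\|B(g)\|\lesssim\kappa\sqrt p$ and $\mathcal E\|C(g)\|\lesssim\kappa\sqrt{m+p}$. Using (3.1), (A4) and $R\le\sqrt{m+p}$, we find that at the fit
$$\|B\|=O_P\Big(\frac{R+\sqrt p}{\sqrt n}\Big)=o_P(1),\qquad \|B\|+\|C\|=O_P\Big(\sqrt{\frac{m+p}n}\Big). \tag{3.9}$$
This proves the second part of (3.8).

Since $\|C\|\le\lambda_{\max}(S)+\|B\|$, (3.6) and (3.9) show that
$$\rho_G\le1-c_2/2 \tag{3.10}$$
with probability tending to one. Lemma 2.1 then gives the upper inequalities in (1.1).

For the lower bound, apply Lemma 3.1 with $\gamma=1$ if $\rho=\rho_K$ and $\gamma=2$ if $\rho=\rho_R$. The fourth moment bound and (3.4) give $M\lesssim1$. Condition (A4) gives $|a|\lesssim R\lesssim\kappa^{1-2\theta}$. Moreover
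$$\min(M,\kappa^j)\le M^{2-2\theta}\kappa^{j(2\theta-1)},\qquad j=1,2.$$
Hence (3.2) becomes
$$\mathcal E(\|B\|+\|C\|^2)\lesssim M^{2-2\theta}.$$
If $M=0$, then $B$ and $C$ vanish. Otherwise Markov's inequality gives $\|B\|+\|C\|^2=O_P(M^{2-2\theta})$, and the Carbery–Wright inequality gives $M=O_P(\|Q\|)$, both uniformly in $x$. Thus, at the fit,
$$\|B\|+\|C\|^2=O_P(\|Q\|^{2-2\theta}).$$
On the event (3.10) we have $\|B\|,\|C\|\le1$, and Lemma 2.1 gives
$$\|Q\|\le2\rho,\qquad \max\{\rho_G^2,\rho_K,\rho_R\}\le2(\|B\|+\|C\|^2).$$
This proves the first part of (3.8).

It remains to remove the constant. Put $\ell=1/(1-\theta)\ge2$. By (3.8), $\rho\ge\rho_G^\ell/k$ outside an event whose limiting probability is arbitrarily small when $k$ is large. This implies $\rho\ge\rho_G^{\ell+\delta}$ when $\rho_G\le k^{-1/\delta}$.

On the remaining range $k^{-1/\delta}\le\rho_G\le1-c_2/2$, the difference $\rho_G^2-\rho_G^{\ell+\delta}$ is bounded below by a positive constant. There Lemma 2.1 and (3.9) give
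$$\rho\ge\|C\|^2-\|B\|\ge\rho_G^2-o_P(1),$$
which completes the proof. □

## 4. Models which attain the bounds

The case $\theta=1/2$ is settled by estimating a phase shared by several known harmonics. The mechanism is that $B=0$. The squaring which results is the same algebra that relates the Jacobi and Gauss-Seidel iterations [17].

THEOREM 4.1. *Let $p=1$, $2\le m=o(n)$, $|\bar\alpha|^2=2$, and*
$$\Phi_{ij}(\beta)=\cos(2\pi ij/n+\beta),\qquad 1\le i\le n,\quad 1\le j\le m.$$
*Then (A1)–(A4) hold with $\theta=1/2$ for large $n$, and*
$$\rho_K=\rho_G^2,\qquad \rho_R=\frac{2\rho_G^2}{1+\rho_G^2},\qquad n\rho_G^2=(1+o_P(1))\chi^2_{m-1},$$
*where $\chi^2_{m-1}$ is a chi-squared variable with $m-1$ degrees of freedom. Both gains tend to 2 in probability.*

*Proof.* For $n>2m$ we have $\Phi=\sqrt{n/2}\,U(\beta)$, where $U$ and $W=U'$ together have orthonormal columns and $W'=-U$. Hence
$$P'=-WU^T-UW^T,\qquad P''=2UU^T-2WW^T.$$
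The assumptions hold with $A=2$, $\lambda=1$ and small $d$. Since $P''u=2u$, we have $B=0$. Lemma 2.1 gives the first two formulae, with $\rho_G=\|C\|=|W^Ty|/|U^Ty|$.

The fit maximizes $|U^Ty|$. Therefore $\rho_G=s_2/s_1$, where $s_1\ge s_2$ are the singular values of the $m\times2$ matrix $[\,U(\bar\beta)^Ty\ \ W(\bar\beta)^Ty\,]$. Its first column has length $\sqrt n(1+o_P(1))$, and its second is an independent standard normal vector. So $s_1=\sqrt n(1+o_P(1))$.

The product $s_1s_2$ equals the length of the first column multiplied by the length of the component of the second column orthogonal to it. The square of the latter length is $\chi^2_{m-1}$. □

Thus the second bound in (3.8) is attained as well. For $m=2$ the model is fixed and smooth, and both reduced multipliers have order $n^{-1}$ while $\rho_G$ has order $n^{-1/2}$. The similarity of rates anticipated in [11, Remark 3.7] can therefore fail. Theorem 3.3 shows that no model covered by Remark 1.1 can separate the rates by a larger power.

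For $\theta>1/2$ the construction uses many nonlinear parameters to bias one component of the residual. The bias is then matched to the contribution of the linear parameters.

THEOREM 4.2. *Let $1/2<\theta<1$, $p=\lfloor n^\theta\rfloor$ and $m=p+1$. Let $\rho$ be a prescribed one of $\rho_K,\rho_R$, and let $\rho^*$ be the other.*

*(a) There are models satisfying (A1)–(A4) for large $n$ such that*
$$\rho\asymp_Pn^{-1/2},\qquad \rho^*\asymp_P\rho_G^2\asymp_Pn^{\theta-1}.$$
*The gain of the prescribed method tends in probability to $1/(1-\theta)$.*

*(b) There are models satisfying (A1)–(A4) for large $n$, with $\Phi$ a quadratic polynomial in $\beta$, for which the gain of the prescribed method is at least $4/(3-2\theta)-o_P(1)$. This constant exceeds 2.*

*Proof.* Let $\gamma=1$ if $\rho=\rho_K$ and $\gamma=2$ otherwise. Choose orthonormal vectors $z,e_0,\dots,e_p,v_1,\dots,v_p,w_1,\dots,w_p$ in $\mathbb R^n$. The columns of $\Phi$ are
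$$\phi_0=e_0+\sum_{i=1}^p\beta_ie_i-q(\beta)z,\qquad \phi_j=v_j+\zeta\beta_1w_j\quad(1\le j\le p),$$
where $q(\beta)=\eta\beta_1^2+h(|\beta|^2)$ and $\eta>0$ is a small constant. Take $\bar\beta=0$ and $\bar\mu=\sqrt n\,e_0$.

Fix a smooth function $\chi$ which is 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. In the two cases choose
$$\text{(a)}\quad h(s)=h_0\chi(ns/p),\qquad h_0=\eta p/n,\qquad \gamma\zeta^2=2\eta^2/(1+h_0^2)^2,$$
$$\text{(b)}\quad h(s)=\omega s,\qquad \omega=n^{1/4}p^{-1/2},\qquad \gamma\zeta^2=2\eta\omega.$$

*The assumptions.* Conditions (A1), with $\lambda=1$, and (A4) are immediate. In both cases $|h'|$ and $\|\nabla^2q\|$ are $O(\eta)$ for large $n$. The columns lie in mutually orthogonal fixed subspaces, so $T$ is block diagonal with blocks $\phi_j\phi_j^T/|\phi_j|^2$. On $|\phi|\ge1$, the first three derivatives of $\phi\mapsto\phi\phi^T/|\phi|^2$ are bounded independently of the dimension. The chain rule gives (A2) with an absolute constant, and bounds the left side of (A3) by $O(d+\eta)$. Fix $d$ and $\eta$ small enough for (A3).

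*The fit.* From now on all quantities are evaluated at the fit. Write $y_i=e_i^Ty$, $y_z=z^Ty$ and $r_z=z^Tr$. By Lemma 2.2, $|\beta|=O_P(\sqrt{p/n})$. Hence
$$\alpha_0=\frac{\phi_0^Ty}{|\phi_0|^2}=\sqrt n(1+o_P(1)),\qquad r_z=y_z+\alpha_0q=o_P(\sqrt n). \tag{4.1}$$
For $j\ge1$, with $b=\zeta\beta_1$,
$$\alpha_j=\frac{v_j^Ty+b\,w_j^Ty}{1+b^2},\qquad w_j^Tr=\frac{w_j^Ty-b\,v_j^Ty}{1+b^2}.$$
So $\sum_{j\ge1}\alpha_jw_j^Tr$ is a combination, with bounded coefficients, of $\sum(v_j^Ty)(w_j^Ty)$ and $\sum\{(w_j^Ty)^2-(v_j^Ty)^2\}$. It is therefore $O_P(\sqrt p)$.

The stationarity equations $r^T(\partial_i\Phi)\alpha=0$ now give
$$r^T\partial_i\phi_0=y_i-\beta_i\{\alpha_0+2r_z(h'+\eta\delta_{i1})\}=\begin{cases}o_P(1),&i=1,\\0,&i>1.\end{cases} \tag{4.2}$$
From (4.1) and (4.2),
$$\beta_1=O_P(n^{-1/2}),\qquad |\beta|^2=(1+o_P(1))p/n,\qquad \sum_{j\ge1}(w_j^Tr)^2=p+O_P(\sqrt p). \tag{4.3}$$
Since $\phi_0-\sum_i\beta_i\partial_i\phi_0=e_0+(\beta^T\nabla q-q)z$ and $r^T\phi_0=0$, we also have
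$$\alpha_0=y_0+r_z(\beta^T\nabla q-q)+o_P(1). \tag{4.4}$$

*The matrices.* Let $E=\operatorname{diag}(1,0,\dots,0)$. Equation (2.1) reads $Lt=-\sum_j\phi_j(r^T\phi_j'[t])/|\phi_j|^2$. By (4.2) and (4.3),
$$L^TL=(\zeta^2p+o_P(\sqrt n))E. \tag{4.5}$$
Differentiating $P\Phi=0$ twice gives
$$\begin{aligned}t^T\tilde Bt&=r^T\Phi''[t,t]\alpha+2(Lt)^T\Phi'[t]\alpha\\&=-\alpha_0r_z\,t^T\nabla^2q\,t-2\sum_{j\ge0}\frac{\alpha_j(r^T\phi_j'[t])(\phi_j^T\phi_j'[t])}{|\phi_j|^2}.\end{aligned}$$
Uniformly in unit vectors $t$, the term $j=0$ of the sum is $o_P(\sqrt n)$ by (4.2). The other terms add up to $\zeta^2bt_1^2(1+b^2)^{-1}\sum_{j\ge1}\alpha_jw_j^Tr=o_P(1)$. Thus, in norm,
$$\tilde B=-\alpha_0r_z\nabla^2q+o_P(\sqrt n). \tag{4.6}$$

In case (a), (4.3) shows that, with probability tending to one, $h=h_0$ near the fit and $\nabla^2q=2\eta E$. Equations (4.1) and (4.4) become
$$r_z=\alpha_0h_0+O_P(1),\qquad \alpha_0=\sqrt n-h_0r_z+O_P(1).$$
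Hence $\alpha_0r_z=\eta p/(1+h_0^2)^2+O_P(\sqrt n)$.

In case (b), $\beta^T\nabla q-q=q=O_P(\omega p/n)$ and $r_z=O_P(\omega p/\sqrt n)$. Since $\omega^2p=\sqrt n$, we have $\omega r_z=O_P(1)$, and (4.4) gives $\alpha_0=\sqrt n+O_P(1)$. Then (4.2) gives $n|\beta|^2=p+O_P(\sqrt p)$, and (4.1) gives $\alpha_0r_z=\omega p+O_P(\sqrt n)$. Here $\nabla^2q=2\eta E+2\omega I$, and the second term contributes $O_P(\sqrt n)$ to (4.6).

In both cases the choice of $\zeta$ yields
$$\tilde B=-\gamma\zeta^2pE+O_P(\sqrt n). \tag{4.7}$$

*The multipliers.* Put $\Delta=\zeta^2p/n$. It has order $n^{\theta-1}$ in case (a) and $n^{\theta/2-3/4}$ in case (b), so $\Delta\to0$ and $\sqrt n\,\Delta\to\infty$. All eigenvalues of $K^TK$ have order $n$, by Lemma 2.2 and (A2). Lemma 2.1, (4.5) and (4.7) therefore give
$$\rho=O_P(n^{-1/2}),\qquad \rho^*\asymp_P\Delta,\qquad \rho_G\asymp_P\sqrt\Delta.$$
This proves (b). In case (a), the matching lower bound on $\rho$ follows from (3.8). □

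In case (a), both $\rho_G^2$ and $\rho^*$ have exactly the order $\rho^{2-2\theta}$. So the exponent in (3.8) is sharp for the comparison with Gauss-Newton, and for each direction of the comparison between the two reduced methods.

## 5. Discussion

Under (A1)–(A4), the results bear on the choice of algorithm in two ways.

1. When $p(m+p)=O(n)$, variable projection gains between one and two times as many digits per step as Gauss-Newton, in the limit of large $n$. Additional linear parameters do not raise this ceiling. Also $\rho_K\asymp_P\rho_R$, so computing the term which Kaufman omits cannot change the order of the multiplier.
2. When $m$ and $p$ have order $n^\theta$ with $\theta>1/2$, the bias of the residual can exceed its standard deviation. The largest possible gain becomes $1/(1-\theta)$, and either reduced method can have a multiplier smaller than that of the other by a power of $n$.

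These are statements in probability about the final, linear phase of the iterations. They place no limit on savings which come from a larger region of convergence, from damping, or from a degenerate or misspecified model. An observed saving well beyond a factor of two on a large problem with few nonlinear parameters suggests one of those causes.

The models of Theorem 4.2(a) have third derivatives which grow with $n$. Theorem 4.2(b) shows that the threshold $\theta=1/2$ does not depend on this feature. The exact largest gain above the threshold, when higher derivatives are also required to be bounded, is not determined here.

## Appendix

*Proof of Lemma 2.2.* Define $\Gamma$ by $t^T\Gamma t=|P'(\bar\beta)[t]\bar\mu|^2$, so that $\Gamma\succeq\lambda nI$. At $\bar\beta$,
$$t^THt=t^T\Gamma t+\varepsilon^TP''[t,t]\bar\mu+\tfrac12\varepsilon^TP''[t,t]\varepsilon,$$
$$|Kt|^2\ge t^T\Gamma t+2(P'[t]\bar\mu)^TP'[t]T\varepsilon.$$
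The trace of $P$ is constant, so its derivatives have trace zero and all three random terms are centred. Fix $s>0$ and a unit vector $t$. By (A1), (A2) and the standard tail bounds for linear and quadratic forms in normal variables, each term exceeds $sn$ in modulus with probability at most $2e^{-cn}$, where $c>0$ does not depend on $t$ or $n$.

Each term is a quadratic form in $t$. Its norm is at most twice its largest modulus on a $\frac14$-net of at most $9^p$ unit vectors. Since $p=o(n)$, all three norms are $o_P(n)$.

With probability tending to one, $|y|^2\le3An$ and $|\varepsilon|^2\le2n$. By (A3), $H$ then varies over $D$ by at most $\frac3{32}\lambda n$. Hence, with probability tending to one, $H\succeq\frac12\lambda nI$ throughout $D$.

Each component
$$\partial_iF(\bar\beta)=\varepsilon^T(\partial_iP)\bar\mu+\tfrac12\varepsilon^T(\partial_iP)\varepsilon$$
has mean zero and variance $O(n)$. So $|\nabla F(\bar\beta)|=O_P(\sqrt{np})$, and strong convexity gives $|\hat\beta-\bar\beta|=O_P(\sqrt{p/n})$. The minimizer is therefore interior, and it is the only stationary point.

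By (A2), $T$ and $P'[t]T$ are uniformly Lipschitz in $\beta$ for unit $t$. Thus $K$ and $T\varepsilon$ change by $O_P(\sqrt p)$ between $\bar\beta$ and $\hat\beta$. The first fact gives the lower bound for $K^TK$ at $\hat\beta$. The second, with $\mathcal E|T(\bar\beta)\varepsilon|^2=m$, gives the bound for $u-T(\hat\beta)\bar\mu=T(\hat\beta)\varepsilon$. Finally, $|u|\le|y|$ and $|r|\le|P(\bar\beta)y|\le|\varepsilon|$. □
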